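# On the Synchronization of Second-Order Nonlinear Systems along a Predictable but Unmodeled Velocity under Bounded Communication Blackouts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider second-order nonlinear agents that have velocity tracking controllers and a common clock. They exchange packets over a fixed directed graph, subject to delays, losses and blackouts of bounded length. Abdessameud, Polushin and Tayebi synchronized such agents at a constant velocity, under a small-gain condition that depends on the blackout length. We replace both restrictions by sharp ones.

A bounded Lipschitz desired velocity is called predictable if, among the limits of its time translates, the past determines the future. When a leader is a root of the graph, a single scheme achieves exact asymptotic synchronization along every predictable velocity. It needs no model of the velocity and no bound on the blackouts, but its memory grows with time. If a velocity is not predictable and some follower has a positive minimum delay, no deterministic scheme can track all signals having the same limits. We also find the exact set of gains for which the original position loop works for all rooted graphs and all blackout bounds.

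## 1. Introduction

A team of robots or vehicles is often required to move together at a velocity that only a few members, the leaders, know. Communication delays make this difficult. When the team is to come to rest, old information about a neighbor eventually becomes accurate, and synchronization can be achieved under constant or irregular delays [1], [2]. A team that keeps moving must instead extrapolate from old information.

For a constant desired velocity, the problem was solved by Abdessameud, Polushin and Tayebi [3]. Their agents exchange time-stamped packets that may be delayed or lost, and the age of the available information never exceeds a constant $h^*$. Their main result, [3, Theorem 2], gives position synchronization on graphs with a spanning tree provided that

$$\mu_i>1+2h^*, \tag{1}$$

where $\mu_i$ is the decay rate of a local second-order filter. The case of a variable desired velocity is left there for future work.

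Later results treat variable velocities through a model of the leader. In [4], [5], the reference is produced by a known linear exosystem and is tracked under the communication constraints of [3]. Adaptive distributed observers pass the exosystem matrix through the network [6], also in the presence of bounded delays [7]. Unknown frequencies of a harmonic leader are estimated in [8]. Without a model, exact tracking has been obtained by discontinuous feedback of undelayed information [9], while designs for delayed information give ultimately bounded errors [10]. To our knowledge, no earlier result identifies the velocities that can be followed exactly, with delayed information and without a model.

Condition (1) has also been revisited. The schemes in [4], [5] work for every blackout bound, and related designs are developed in [11]. Recent flocking results likewise allow large bounded delays, although they give bounded rather than vanishing relative positions [12]. Delay independence as such is therefore not new. What we determine is exactly which gains give this property to the position loop of [3].

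In this paper, we keep the agents, the communication process, the graph condition and the position loop of [3], and prove the following.

* One scheme achieves synchronization along every *predictable* bounded Lipschitz velocity. This class contains the Lipschitz almost periodic signals, the bounded band-limited signals, and the outputs of bounded trajectories of analytic differential equations, chaotic ones included. No agent, not even a leader, knows the equation or its dimension.
* In the presence of a positive minimum delay, predictability is the weakest condition on the limit behavior of the velocity under which any deterministic scheme can guarantee tracking. For other bounded Lipschitz velocities, we bound the asymptotic error from above and below.
* Condition (1) can be replaced by $k_i^\eta\ge 2\min\{1,\sqrt{\lambda_i}\}$, where $k_i^\eta$ and $\lambda_i$ are the filter gains. Every other pair of positive gains leads to divergence in some two-agent network with bounded blackouts.

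Several ingredients come from elsewhere. Forecasting from the most similar past situation is Lorenz's method of analogues [13], and the covering argument behind it is standard for nearest neighbor rules [14]. Determination of the future by the past is a familiar notion in topological dynamics [15]. Monotone step responses of third-order systems are studied in [16], and the use of a common lag to remove delay jitter goes back at least to [17].

## 2. Background

### 2.1 Graph theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. An edge $(j,i)$ points from $j$ to $i$. We write $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$ and $\mathcal N^\sharp=\{i:\mathcal N_i\ne\emptyset\}$. A *root* is a node with a directed path to every other node. The graph is *rooted* if it has a root, that is, if it contains a spanning tree. For $i\in\mathcal N^\sharp$, we fix arbitrary weights $a_{ij}>0$, $j\in\mathcal N_i$, whose sum is one.

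### 2.2 Limit signals and predictability

Let $v:[0,\infty)\to\mathbb R^m$ be bounded and Lipschitz, and put $v(t)=v(0)$ for $t<0$. A *limit signal* of $v$ is a locally uniform limit on $\mathbb R$ of translates $v(s_l+\cdot)$ with $s_l\to\infty$. By the Arzelà–Ascoli theorem, the set $\Omega(v)$ of limit signals is nonempty and compact. It is also invariant under translations.

**Definition 1.** The signal $v$ is *predictable* if any two elements of $\Omega(v)$ that coincide on $(-\infty,0]$ are equal.

The departure from predictability over a horizon $H\ge0$ is measured by

$$\Delta_v(H)=\max\big\{|x(\sigma)-y(\sigma)|:\ x,y\in\Omega(v),\ x=y\text{ on }(-\infty,0],\ 0\le\sigma\le H\big\}. \tag{2}$$

The maximum exists by compactness. Predictability means that $\Delta_v\equiv0$. By repeated translation, it already follows from $\Delta_v(H)=0$ for a single $H>0$.

Let $(M_j)_{j\ge0}$ be a positive sequence with $M_0=1$ and $M_j^2\le M_{j-1}M_{j+1}$. The class $C\{M_j\}$ consists of the smooth functions satisfying $\sup|v^{(j)}|\le cA^jM_j$ for all $j\ge0$, with $c$ and $A$ depending on $v$. We use the Denjoy–Carleman theorem [18, Theorems 19.10 and 19.11] in the following form.

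* If $\sum_j M_{j-1}/M_j=\infty$, a member of the class that vanishes at a point together with all its derivatives is zero.
* Otherwise, the class contains a nonzero function on $\mathbb R$ with compact support.

**Proposition 1.** *The following signals are predictable:*

*(a) every Lipschitz almost periodic signal;*

*(b) every signal $\varphi(\xi(t))$, where $\xi$ is a bounded solution of $\dot\xi=f(\xi)+\delta(t)$ in some $\mathbb R^N$, the maps $f,\varphi$ are real analytic, and $\delta$ is continuous and tends to zero;*

*(c) every member of $C\{M_j\}$, if $\sum_jM_{j-1}/M_j=\infty$.*

*Proof.* In case (a), the limit signals are almost periodic, and so are their differences. An almost periodic function that vanishes on a half-line is zero.

In case (b), passing to a convergent subsequence of translates of $\xi$ shows that each limit signal is the image under $\varphi$ of a complete solution of $\dot\xi=f(\xi)$. It is therefore real analytic, and the identity theorem applies.

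In case (c), the limit signals inherit the bounds on the derivatives. The Denjoy–Carleman theorem then applies to their differences. ∎

By Bernstein's inequality, bounded band-limited signals fall under (c) with $M_j=1$.

### 2.3 A preliminary stability result

Consider the scalar variables governed by

$$\begin{aligned}\dot z_i&=\eta_i+d_i,\\ \dot\eta_i&=-k_i^\eta\eta_i-\lambda_i(z_i-\zeta_i),\\ \dot\zeta_i&=-\zeta_i+\sum_{j\in\mathcal N_i}a_{ij}z_j(s_{ij}(t))+d_i'\end{aligned}\tag{3}$$

for $i\in\mathcal N^\sharp$, and by $\dot z_i=d_i$ for $i\notin\mathcal N^\sharp$. The gains are positive, and the functions $s_{ij}$ are measurable with $t-h^*\le s_{ij}(t)\le t$. Let $|d|$ be the largest of the numbers $|d_i|$ and $|d_i'|$. Disagreement is measured by the seminorm

$$\mathcal D(t)=\min_{c\in\mathbb R}\max\Big\{\max_{i\in\mathcal N}\max_{s\in[t-h^*,t]}|z_i(s)-c|,\ \max_{i\in\mathcal N^\sharp}|\zeta_i(t)-c|,\ \max_{i\in\mathcal N^\sharp}|\eta_i(t)|\Big\}.$$

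The next result takes the place of the small-gain theorem used in [3]. It is proved in Appendix A.

**Theorem 1.** *Let $\mathcal G$ be rooted, and suppose that*

$$k_i^\eta\ge2\min\{1,\sqrt{\lambda_i}\},\qquad i\in\mathcal N^\sharp. \tag{4}$$

*If $d$ is measurable and bounded, then $\mathcal D$ is bounded and*

$$\limsup_{t\to\infty}\mathcal D(t)\le C_0\limsup_{t\to\infty}|d(t)|.$$

*The constant $C_0$ depends only on the weighted graph, the gains and $h^*$.*

## 3. Problem Formulation

### 3.1 System model

The agents are the nodes of $\mathcal G$ and obey

$$\dot p_i=v_i,\qquad \dot v_i=F_i(p_i,v_i,u_i),\qquad i\in\mathcal N, \tag{5}$$

with position $p_i$, velocity $v_i$ and input $u_i$ in $\mathbb R^m$. The locally Lipschitz maps $F_i$ may differ from one agent to another.

### 3.2 Communication process

The agents share a clock. At each instant $kT$, $k=0,1,\dots$, called *step* $k$, agent $j$ may send a packet stamped $k$ along each edge $(j,i)$. The packet arrives after a delay $\tau_k^{(j,i)}\in[0,\infty]$. An infinite delay stands for a packet that is lost or never sent. The following assumption is that of [3].

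**Assumption 1.** There are $k^*\in\mathbb N$ and $h\ge0$ such that, on every edge, the set $\{k:\tau_k^{(j,i)}\le h\}$ is infinite, and its least element and its gaps are at most $k^*$.

Let $s_{ij}(t)$ be the latest sending time among the packets of $j$ that have reached $i$ by time $t$. Before the first arrival, we put $s_{ij}(t)=0$, and the stored position of $j$ is an arbitrary initial value. Assumption 1 gives

$$0\le t-s_{ij}(t)\le h^*:=k^*T+h. \tag{6}$$

### 3.3 Problem statement

The leaders form a set $\mathcal L\subseteq\mathcal N$. They observe, in real time, a desired velocity $v_d(t)$ that is bounded and Lipschitz with unknown constants. They know neither its derivative nor its future. The other agents are followers.

**Objective 1** ($\mathcal L\ne\emptyset$). For all $i,j$, we require $p_i(t)-p_j(t)\to0$ and $v_i(t)-v_d(t)\to0$.

**Objective 2** ($\mathcal L=\emptyset$). For all $i,j$, we require $p_i(t)-p_j(t)\to0$ and $v_i(t)\to v_c$, for some common constant $v_c$.

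As in [3], we design a reference velocity $v_{r_i}\in\mathcal C^1$ and leave its tracking to a local controller. Write $e_i=v_i-v_{r_i}$.

**Assumption 2.** Each agent has a control law, using $v_{r_i}$ and $\dot v_{r_i}$, under which its motion is well defined and $e_i$ is bounded. If $v_{r_i}$ and $\dot v_{r_i}$ are bounded, then $e_i(t)\to0$.

## 4. Synchronization Scheme Design

The reference velocity is

$$v_{r_i}=\eta_i+\bar v_i, \tag{7}$$

where $\bar v_i$ estimates the desired velocity and $\eta_i$ is a synchronization term.

### 4.1 Desired velocity estimation

The leaders slowly transmit an archive of the early history of $v_d$. At each step, they also point to the archived moment whose past best resembles the recent past. Every agent replays the archive from that moment.

**The archive.** For $q\ge1$, *edition* $q$ consists of the samples $v_d(jT/q)$, $0\le j\le2q^2$. It covers $[0,2qT]$ with mesh $T/q$. The steps $0,1,2,\dots$ are allotted in order to the samples of editions $1,2,\dots$, each sample of edition $q$ receiving $q$ consecutive steps.

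Let $b(k)$ be the sample allotted to step $k$. Sample $j$ of edition $q$ is not needed before step $jq$, so $b(k)$ is known at time $kT$. Let $q(k)$ be the number of editions completed before step $k$. Then $q(k)\to\infty$.

**The pointer.** Define the pseudometric

$$D(k,l)=\sup_{\sigma\ge0}e^{-\sigma}\,|v_d(kT-\sigma)-v_d(lT-\sigma)|,$$

and let $\pi(k)$ be the least minimizer of

$$D(k,l)+\frac1{1+l},\qquad l\in\{0,\dots,q(k)\}. \tag{8}$$

The second term steers the pointer away from initial transients. The *record* of step $k$ is the triple $(k,\pi(k),b(k))$. All leaders compute the same record.

**Relaying.** At step $k$, a leader holds the record of that step. A follower holds the newest record found in the packets that were sent before step $k$ and have reached it. Each agent stores the sample in the record it holds, and sends this record together with its position. Let $\kappa_i(k)\le k$ be the index of the record held by agent $i$ at step $k$.

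**Replay.** Let $\chi(\theta)=3\theta^2-2\theta^3$. From its stored samples $b_0,\dots,b_{2q^2}$ of edition $q$, with missing samples replaced by zero, agent $i$ forms

$$V_{i,q}\big((j+\theta)T/q\big)=(1-\chi(\theta))b_j+\chi(\theta)b_{j+1},\qquad 0\le\theta\le1.$$

This function is continued as a constant beyond $2qT$, and $V_{i,0}=0$. At step $k$, with $\kappa=\kappa_i(k)$, the agent fixes the forecast

$$f_{i,k}(t)=V_{i,q(\kappa)}\big(\pi(\kappa)T+t-\kappa T\big),\qquad t\ge kT. \tag{9}$$

We put $f_{i,k}=0$ if no record is available, and $f_{i,-1}=0$. Successive forecasts are blended according to

$$\bar v_i(t)=(1-\chi(\theta))f_{i,k-1}(t)+\chi(\theta)f_{i,k}(t),\qquad t=(k+\theta)T,\quad 0\le\theta<1. \tag{10}$$

The following constants are used in the analysis, but not by the estimator:

$$K=(n-1)\big(\lceil h^*/T\rceil+1\big),\qquad H=(K+2)T. \tag{11}$$

**Proposition 2.** *Let Assumption 1 hold, and let some leader be a root of $\mathcal G$. For every bounded Lipschitz $v_d$, the signals (10) are of class $\mathcal C^1$, are bounded together with their derivatives, and satisfy*

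$$\limsup_{t\to\infty}|\bar v_i(t)-v_d(t)|\le\Delta_{v_d}(H).$$

The proof is in Appendix B.

When there is no leader, we retain the estimator of [3]. In it, each follower averages a discrete-time estimate $\hat v_i(k)$ with the newly received estimates of its neighbors, and obtains $\bar v_i$ from a stable second-order filter. We use the following statement, which is [3, Proposition 1].

**(E)** *Let Assumption 1 hold, let $\mathcal G$ be rooted, and let $\mathcal L=\emptyset$. Then $\bar v_i\in\mathcal C^1$, the signals $\bar v_i$ and $\dot{\bar v}_i$ are bounded, and all $\hat v_i$ and $\bar v_i$ tend to a common constant $v_c$. The same holds with $v_c=v_d$ if $v_d$ is constant and some leader is a root.*

### 4.2 Design of the synchronization terms

We use the position loop of [3], with one of the extrapolation rules proposed there. For $i\notin\mathcal N^\sharp$, we put $\eta_i=0$. For $i\in\mathcal N^\sharp$,

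$$\begin{aligned}\dot\eta_i&=-k_i^\eta\eta_i-\lambda_i(p_i-\psi_i),\\ \dot\psi_i&=-\psi_i+\bar v_i+\sum_{j\in\mathcal N_i}a_{ij}\Big(p_j(s_{ij}(t))+\int_{s_{ij}(t)}^t\bar v_i(s)\,ds\Big).\end{aligned}\tag{12}$$

Thus $v_{r_i}\in\mathcal C^1$, and agent $i$ can evaluate $\dot v_{r_i}$.

### 4.3 Main result

**Theorem 2.** *Consider the agents (5) with the references (7), (12). Let Assumptions 1 and 2 hold, with any $k^*$ and $h$, and let the gains satisfy (4). The following statements hold for all initial states of (5) and (12).*

*(i) Let some leader be a root of $\mathcal G$, and let $\bar v_i$ be given by (10). For every bounded Lipschitz $v_d$, the velocities and the relative positions are bounded, and*

$$\limsup_{t\to\infty}\max_{i,j}\big(|p_i-p_j|+|v_i-v_d|\big)\le C\,\Delta_{v_d}(H). \tag{13}$$

*The constant $C$ depends only on $m$, the weighted graph, the gains and $h^*$. In particular, Objective 1 is achieved whenever $v_d$ is predictable.*

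*(ii) If $\mathcal L=\emptyset$, $\mathcal G$ is rooted and the estimator of [3] is used, then Objective 2 is achieved.*

*Proof.* By Proposition 2 or (E), the signals $\bar v_i$ and $\dot{\bar v}_i$ are bounded. Let $v^\circ$ be any bounded continuous signal, and set

$$z_i=p_i-\int_0^tv^\circ(s)\,ds,\qquad \zeta_i=\psi_i-\int_0^tv^\circ(s)\,ds,\qquad \tilde v_i=\bar v_i-v^\circ.$$

The relation $\dot p_i=\eta_i+\bar v_i+e_i$ and (12) form a linear delay system with bounded inputs, so there is no finite escape time. For $t>h^*$, every edge has delivered a packet. Substitution then shows that each coordinate of $(z,\eta,\zeta)$ satisfies (3), with

$$d_i=e_i+\tilde v_i,\qquad d_i'=\tilde v_i+\sum_{j\in\mathcal N_i}a_{ij}\int_{s_{ij}(t)}^t\tilde v_i(s)\,ds. \tag{14}$$

These perturbations are bounded, by Assumption 2 and (6). Theorem 1 shows that $z_i-z_j$, $\eta_i$ and $z_i-\zeta_i$ are bounded. Hence $\dot\eta_i$, $v_{r_i}$ and $\dot v_{r_i}$ are bounded, and Assumption 2 gives $e_i\to0$.

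It now follows from (14) that, in each coordinate,

$$\limsup_{t\to\infty}|d|\le(1+h^*)\limsup_{t\to\infty}\max_i|\tilde v_i|.$$

We have $p_i-p_j=z_i-z_j$ and $v_i-v^\circ=\eta_i+\tilde v_i+e_i$. A second application of Theorem 1 therefore yields

$$\limsup_{t\to\infty}\max_{i,j}\big(|p_i-p_j|+|v_i-v^\circ|\big)\le C\limsup_{t\to\infty}\max_i|\bar v_i-v^\circ|. \tag{15}$$

For (i), take $v^\circ=v_d$ and use Proposition 2. For (ii), take $v^\circ=v_c$ and use (E). ∎

The scheme in (i) requires no knowledge of $n$, $h^*$ or the global topology, and it uses no acknowledgments. Its packets contain two vectors, as in [3], and two more integers. The price of having no model is memory: the leaders record $v_d$, and the editions grow. No convergence rate is asserted.

In (1), $-\mu_i$ is the largest real part of a root of $s^2+k_i^\eta s+\lambda_i$. Hence (1) implies $k_i^\eta\ge2\mu_i>2$, and so it implies (4). The weaker condition also suffices for the unmodified scheme of [3].

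**Corollary 1.** *Theorem 2 of [3] remains true when (1) is replaced by (4).*

*Proof.* That scheme uses the estimator in (E), and it has $(t-s_{ij}(t))\,\hat v_j(s_{ij}(t)/T)$ in place of the integral in (12). By (E) and (6), the difference between these two terms is bounded and tends to zero. Add it to $d_i'$ and repeat the proof above with $v^\circ=v_c$. ∎

If a bound on the latency is known, the team can be kept together even when $v_d$ is not predictable. Suppose that the agents know a common integer $J>K$. Let the record of step $k$ carry the pointer $\pi(J\lfloor k/J\rfloor)$, and let every agent use $\kappa=J\lfloor k/J\rfloor-J$ in (9). The forecast is zero if the required pointer is unavailable.

**Corollary 2.** *With this modification, and under the hypotheses of Theorem 2(i), every bounded Lipschitz $v_d$ gives*

$$p_i-p_j\to0,\qquad v_i-v_j\to0,\qquad \limsup_{t\to\infty}|v_i-v_d|\le\Delta_{v_d}\big((2J+1)T\big).$$

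*Proof.* Let $k$ be large. By (19) in Appendix B, the record held at step $\kappa+K<k$ has its index in $[\kappa,\kappa+K]$, and hence carries $\pi(\kappa)$. Step 2 of that appendix shows that edition $q(\kappa)$ has been stored completely. All agents therefore form the same forecasts, and $\bar v_i=\bar v_1$ for large $t$.

Now (15), with $v^\circ=\bar v_1$, gives $p_i-p_j\to0$ and $v_i-\bar v_1\to0$. A forecast is used only while $t-\kappa T\le(2J+1)T$. Step 3 of Appendix B, applied with this horizon, gives the last bound. ∎

**Remark 1.** The scheme tolerates small measurement errors. Let $v_d$ be predictable, and let the leaders observe $v_d+\delta$, where $\delta$ is Lipschitz and $\limsup|\delta|\le\varepsilon$. Two limit signals of $v_d+\delta$ with the same past lie within $\varepsilon$ of two elements of $\Omega(v_d)$ whose pasts differ by at most $2\varepsilon$. By compactness of $\Omega(v_d)$, the quantity $\Delta_{v_d+\delta}(H)$ tends to zero with $\varepsilon$, uniformly over such $\delta$. By (13), so do the asymptotic errors.

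### 4.4 Sharpness of the conditions

By a *causal scheme* we mean any deterministic distributed rule with two properties. A packet sent at time $t$ depends on the desired velocity only through its values on $[0,t]$. The motion of a follower up to time $t$ depends on the desired velocity only through the packets received by then. Memory and packet size are unrestricted.

Any single signal could be programmed into the agents in advance. A necessary condition must therefore concern a family of signals, and we take the family with a given set of limit signals.

**Theorem 3.** *In (i) and (ii), fix a causal scheme, the initial states and the communication process.*

*(i) Suppose that all packets reaching a follower $i$ have delay at least $\tau>0$. For every bounded Lipschitz $v$, there is a bounded Lipschitz desired velocity $w$ with $\Omega(w)=\Omega(v)$ for which*

$$\limsup_{t\to\infty}|v_i(t)-w(t)|\ge\tfrac12\Delta_v(\tau).$$

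*In particular, Objective 1 fails for $w$ if $v$ is not predictable.*

*(ii) If some follower receives no packet during arbitrarily long intervals, then Objective 1 fails for some predictable desired velocity.*

*(iii) Let $\lambda>0$ and $0<k^\eta<2\min\{1,\sqrt\lambda\}$. Let two double integrators, linked in both directions, use (7) and (12) with these gains and with $v_d=0$. There are tracking controllers satisfying Assumption 2, a communication process satisfying Assumption 1, and initial states for which $p_1-p_2$ is unbounded. The same holds for the scheme of [3], with or without a leader.*

*Proof.* (i) Choose $x,y\in\Omega(v)$ and $\sigma\in[0,\tau]$ attaining $\Delta_v(\tau)$ in (2). For $l\ge1$, choose times with $l\le\beta_l<\alpha_l$ and $\alpha_{l+1}\ge\alpha_l+l+2$ such that

$$|v(\alpha_l+s)-x(s)|\le1/l,\qquad |v(\beta_l+s)-y(s)|\le1/l\qquad\text{for }|s|\le l.$$

The signal $w$ will play $v$ and, on reaching $\alpha_l$, either continue or rewind to $\beta_l$. Given choices $\gamma_l\in\{\alpha_l,\beta_l\}$, put $T_1=\alpha_1$ and $T_{l+1}=T_l+\alpha_{l+1}-\gamma_l$. Define $w=v$ on $[0,T_1]$ and

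$$w(T_l+s)=v(\gamma_l+s)+\big(v(\alpha_l)-v(\gamma_l)\big)\max\{0,1-s\},\qquad 0\le s\le\alpha_{l+1}-\gamma_l.$$

This signal is bounded and Lipschitz. For $-l\le s\le0$, we have $w(T_l+s)=v(\alpha_l+s)$ and $x(s)=y(s)$. Consequently,

$$|w(T_l+s)-v(\gamma_l+s)|\le2/l,\qquad -l\le s\le\alpha_{l+1}-\gamma_l. \tag{16}$$

Consider time windows of a fixed length. Every sufficiently late window lies in some interval $[T_l-l,T_{l+1}]$. Since $\gamma_l\le\alpha_l$, every sufficiently late window also lies in some interval $[\gamma_l-l,\alpha_{l+1}]$. In both cases, $l$ tends to infinity with the position of the window. By (16), each late window of $w$ is thus close to a late window of $v$, and conversely. Hence $\Omega(w)=\Omega(v)$ for all choices of the $\gamma_l$.

We now make these choices successively. The value $v_i(T_l+\sigma)$ is determined by $w$ on $[0,T_l]$, and hence by $\gamma_1,\dots,\gamma_{l-1}$. At least one of $x(\sigma)$ and $y(\sigma)$ is at distance $\Delta_v(\tau)/2$ or more from this value. Take $\gamma_l=\alpha_l$ if $x(\sigma)$ is, and $\gamma_l=\beta_l$ otherwise. For $l\ge\sigma$, the error at time $T_l+\sigma$ is then at least $\Delta_v(\tau)/2-3/l$.

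(ii) Take disjoint intervals $[t_l,t_l+l]$, in increasing order, during which the follower receives nothing. Fix a unit vector $\mathbf u$. On the $l$-th interval, let

$$w(t_l+\theta l)=\pm16\,\theta^2(1-\theta)^2\,\mathbf u,\qquad 0\le\theta\le1,$$

and let $w=0$ elsewhere. Since $\dot w\to0$, Proposition 1(b) with $f=0$ shows that $w$ is predictable. The velocity of the follower at $t_l+l/2$ depends only on the first $l-1$ signs. The $l$-th sign can therefore be chosen to make the error at that time at least one.

(iii) Take $u_i=\dot v_{r_i}-e_i$ and $e_i(0)=0$, and start all velocity estimates at zero. Then $e_i\equiv0$ and $\bar v_i\equiv0$, and all the schemes in the statement coincide. We work along one coordinate axis, give the two agents opposite initial data, and use the same delays on both edges. Thus $p_2=-p_1$.

Let $\xi=(p_1,\eta_1,\psi_1)^\top$, and let $y$ be the position of agent 2 stored by agent 1. Then

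$$\dot\xi=A(\xi-y\mathbf e),\qquad A=\begin{pmatrix}0&1&0\\-\lambda&-k^\eta&\lambda\\0&0&-1\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}1\\0\\1\end{pmatrix}.$$

With $\mathbf c=(1,0,0)$, the step response from $y$ to $p_1$ is $S(t)=1-\mathbf c\,e^{At}\mathbf e$. The transfer function is $\lambda/((s+1)(s^2+k^\eta s+\lambda))$. It has a pair of nonreal poles with real part $-k^\eta/2>-1$. These poles dominate, so $S(t_*)=1+\epsilon$ for some $t_*>0$ and $\epsilon>0$.

Let $P>t_*$ be a multiple of $T$. Deliver the packets sent at the times $lP$, $l\ge1$, with delay $P-t_*$, and lose all others. Assumption 1 holds. The values $(\xi_l,y_l)$ at the times $lP-t_*$ satisfy

$$\xi_{l+1}=y_l\mathbf e+e^{AP}(\xi_l-y_l\mathbf e),\qquad y_{l+1}=-y_l-\mathbf c\,e^{At_*}(\xi_l-y_l\mathbf e). \tag{17}$$

As $P\to\infty$, this linear map converges to one that leaves the plane $\{\xi=a\mathbf e\}$ invariant and acts there by

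$$(a,y)\mapsto\big(y,\ \epsilon a-(1+\epsilon)y\big).$$

The characteristic polynomial $\rho^2+(1+\epsilon)\rho-\epsilon$ equals $-2\epsilon$ at $\rho=-1$, so it has a root below $-1$. For large $P$, the map (17) therefore has spectral radius greater than one, and hence an unbounded real orbit.

Every value of $(\xi_1,y_1)$ results from some initial state, because $y$ is constant on $[0,P-t_*]$ and the flow of $\xi$ is invertible. Along an unbounded orbit, $y_l$ is unbounded, since $A$ is Hurwitz. Finally, $p_1(lP)-p_2(lP)=-2y_{l+1}$. ∎

Suppose that the hypotheses of Theorem 2(i) hold and that some follower has a positive minimum delay. Theorems 2 and 3 then show that the following are equivalent:

* the signal $v$ is predictable;
* some causal scheme achieves Objective 1 for all bounded Lipschitz signals with limit set $\Omega(v)$;
* the scheme (7)–(12) does so.

A model of the limit behavior of the leader therefore does not enlarge the set of solvable problems. For classes defined by smoothness, the threshold is explicit.

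**Corollary 3.** *Let Assumptions 1 and 2 hold, let some leader be a root, and let all packets reaching some follower have delay at least $\tau>0$. A causal scheme achieving Objective 1 for every $v_d\in C\{M_j\}$ exists if and only if $\sum_jM_{j-1}/M_j=\infty$.*

*Proof.* Sufficiency follows from Proposition 1(c) and Theorem 2. If the series converges, the class contains a nonzero compactly supported function $\phi$. After translating and rescaling time, its support lies in $[0,\tau]$. All signals $\sum_{l\ge1}\pm\phi(t-2l\tau)$ then belong to the class. The motion of the follower up to time $(2l+1)\tau$ depends only on the first $l-1$ signs. Choosing the signs successively makes the error at least $\max|\phi|$ during every pulse. ∎

## 5. Application to Euler–Lagrange Systems

Consider the agents

$$\dot p_i=v_i,\qquad \mathsf M_i(p_i)\dot v_i+\mathsf C_i(p_i,v_i)v_i+\mathsf G_i(p_i)=u_i. \tag{18}$$

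We assume the usual properties.

* The symmetric matrix $\mathsf M_i$ is bounded and uniformly positive definite, and $\dot{\mathsf M}_i-2\mathsf C_i$ is skew symmetric.
* There is a constant $c_i$ such that $|\mathsf C_i(p,x)y|\le c_i|x||y|$.
* We have $\mathsf M_i(p)y+\mathsf C_i(p,v)x+\mathsf G_i(p)=Y_i(p,v,x,y)\theta_i$, with $\theta_i$ unknown and constant. The known regressor $Y_i$ is bounded whenever its last three arguments are.

We apply the adaptive law of Slotine and Li [19],

$$u_i=Y_i\hat\theta_i-k_i^ee_i,\qquad \dot{\hat\theta}_i=-\Pi_iY_i^\top e_i,$$

where $Y_i=Y_i(p_i,v_i,v_{r_i},\dot v_{r_i})$, $k_i^e>0$, and $\Pi_i$ is symmetric positive definite.

**Corollary 4.** *For the agents (18) with this law, Assumption 2 holds. Theorem 2 and Corollaries 1 and 2 therefore apply under their remaining hypotheses.*

*Proof.* With $\tilde\theta_i=\hat\theta_i-\theta_i$, we have

$$\mathsf M_i\dot e_i+\mathsf C_ie_i=Y_i\tilde\theta_i-k_i^ee_i.$$

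The function $\frac12\big(e_i^\top\mathsf M_ie_i+\tilde\theta_i^\top\Pi_i^{-1}\tilde\theta_i\big)$ has derivative $-k_i^e|e_i|^2$. Hence $e_i$ and $\tilde\theta_i$ are bounded, and $e_i$ is square integrable. If $v_{r_i}$ and $\dot v_{r_i}$ are bounded, then so is $\dot e_i$, and Barbălat's lemma gives $e_i\to0$. ∎

## 6. Illustrative Examples

The following examples are consequences of the results above and involve no numerical simulation.

*Gains.* The simulations in [3] use $\lambda_i=13$ and $k_i^\eta=2\sqrt{13}$. Condition (1) certifies these gains for $h^*<(\sqrt{13}-1)/2\approx1.303$. By Corollary 1, they work for every $h^*$, as does any critically damped pair.

In contrast, take $\lambda=1$ and $k^\eta=\sqrt2$. The local transfer function has squared modulus $1/((1+\omega^2)(1+\omega^4))$, which is below one at every nonzero frequency. Theorem 3(iii) nevertheless gives a divergent network.

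*Velocities.* Let $v_d$ consist of two coordinates of a solution of the Lorenz system. Proposition 1(b) applies, so the team synchronizes exactly along this signal. The same controller, without retuning, follows the scalar signal

$$v_d(t)=\sin\Big(\int_0^t\omega(s)\,ds\Big),\qquad \omega(s)=2+\sin\sqrt{1+s},$$

whose frequency never settles. Indeed, this signal is the first coordinate of a bounded solution of $\dot\xi=(\xi_2\xi_3,-\xi_1\xi_3,0)+(0,0,\dot\omega)$, and $\dot\omega\to0$.

A train of identical smooth compactly supported pulses, placed at the times $l^2$, is not predictable. Its limit signals include both zero and a single pulse.

## 7. Conclusion

We extended the synchronization theorem of [3] from constant desired velocities to all predictable bounded Lipschitz ones, under the same assumptions on the agents, the graph and the communication process. Under a positive minimum delay, no weaker condition on the limit signals suffices for any causal scheme. We also replaced the small-gain condition by the exact condition under which the position loop works for all rooted graphs and all blackout bounds. Convergence rates for particular classes of velocities, and the accuracy attainable with bounded memory, remain to be studied.

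## Appendix A. Proof of Theorem 1

**Step 1: the local kernel.** For $i\in\mathcal N^\sharp$, let $g_i$ be the impulse response of

$$\frac{\lambda_i}{(s+1)(s^2+k_i^\eta s+\lambda_i)}.$$

This is the transfer function from the weighted sum in (3) to $z_i$. It is stable, and $\int_0^\infty g_i=1$.

If $k_i^\eta\ge2\sqrt{\lambda_i}$, then $g_i$ is a convolution of three positive exponentials. Otherwise, (4) gives $a:=k_i^\eta/2\ge1$. With $\omega=\sqrt{\lambda_i-a^2}$, we then have

$$g_i(t)=\frac{\lambda_i}{\omega}e^{-t}\int_0^te^{-(a-1)\sigma}\sin(\omega\sigma)\,d\sigma\ge0,$$

because the lobes of the integrand alternate in sign, start positive, and have nonincreasing areas. In both cases $g_i$ is nonnegative, analytic and nonzero, so it is positive almost everywhere. In particular, $\beta:=\max_i\int_0^1g_i<1$.

**Step 2: uniform stability when $d=0$.** Adding a common constant to all $z_i$ and $\zeta_i$ preserves solutions. We may thus assume that all initial data at a time $t_0$, including the histories of the $z_i$, are bounded by $\mathcal D(t_0)$. For $i\in\mathcal N^\sharp$,

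$$z_i(t)=\phi_i(t)+\int_{t_0}^tg_i(t-\sigma)\sum_ja_{ij}z_j(s_{ij}(\sigma))\,d\sigma,\qquad |\phi_i(t)|\le c_0e^{-\alpha(t-t_0)}\mathcal D(t_0),$$

where $c_0,\alpha>0$ depend only on the gains. For $i\notin\mathcal N^\sharp$, $z_i$ is constant.

Let $Z_l$ be the maximum of all $|z_i|$ on $[t_0-h^*,t_0+l]$. For $t\in[t_0+l,t_0+l+1]$, the part of the integral after $t_0+l$ has weight at most $\beta$, and the total weight is at most one. Hence

$$Z_{l+1}\le c_0e^{-\alpha l}\mathcal D(t_0)+Z_l+\beta(Z_{l+1}-Z_l).$$

The increments $Z_{l+1}-Z_l$ are therefore at most $c_0e^{-\alpha l}\mathcal D(t_0)/(1-\beta)$, which is summable. Since each local system is Hurwitz, all of $z_i,\eta_i,\zeta_i$ are bounded by $C_1\mathcal D(t_0)$, with $C_1$ independent of the delays. In particular, $\mathcal D(t)\le C_1\mathcal D(t_0)$ for $t\ge t_0$.

**Step 3: uniform contraction when $d=0$.** We claim that there is $R>0$ such that $\mathcal D(t_0+R)\le\frac12\mathcal D(t_0)$ for all solutions and all admissible delays.

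Suppose not. After translation and scaling, for every integer $l\ge1$ there is a solution on $[-l,l]$, bounded by $C_1$, with $\mathcal D(-l)=1$ and $\mathcal D(l)>1/2$. By Step 2, it satisfies $\mathcal D\ge1/(2C_1)$ throughout $[-l,l]$.

Let $\mathcal X$ be the set of trajectories $(z,\eta,\zeta)$ on $\mathbb R$ with the following two properties.

* They are bounded by $C_1$ and satisfy $\mathcal D\ge1/(2C_1)$ everywhere.
* They solve the unperturbed equations with $z_j(s_{ij}(t))$ replaced by measurable functions $y_{ij}(t)$ such that, almost everywhere,
$$\min_{[t-h^*,t]}z_j\le y_{ij}(t)\le\max_{[t-h^*,t]}z_j.$$

These trajectories, and the solutions on $[-l,l]$, have a common Lipschitz constant. Both properties persist under locally uniform convergence of the states combined with weak-* convergence of the $y_{ij}$. Thus $\mathcal X$ is nonempty, compact and translation invariant. Its elements are bounded on $\mathbb R$, and so they satisfy

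$$z_i(t)=\int_0^\infty g_i(\sigma)\sum_ja_{ij}\,y_{ij}(t-\sigma)\,d\sigma,\qquad i\in\mathcal N^\sharp.$$

Fix a root $r$. The following maximum principle holds in $\mathcal X$: *if all $z_j$ are at most $U$ everywhere and some $z_i$ attains $U$, then $z_r=U$ on a left half-line.*

To see this, suppose that $z_i(t_1)=U$ with $i\in\mathcal N^\sharp$. Since $g_i>0$ almost everywhere, $y_{ij}=U$ almost everywhere on $(-\infty,t_1]$ for every $j\in\mathcal N_i$. Hence $z_i=U$ on this half-line, and each $z_j$ with $j\in\mathcal N_i$ attains $U$. Following a path from $r$ to $i$ backwards, we find that $z_r$ attains $U$. If $r\in\mathcal N^\sharp$, the same argument gives the half-line. Finally, a node outside $\mathcal N^\sharp$ can only be $r$, and its variable is constant. This proves the principle, and the version for minima follows by a change of sign.

Let $U$ be the maximum of $z_i(0)$ over $\mathcal X$ and over $i$. By translation invariance, $U$ bounds all $z_j$ at all times. Apply the principle to a maximizer, and take a limit of its translates toward $-\infty$. This shows that

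$$\mathcal X'=\{(z,\eta,\zeta)\in\mathcal X:\ z_r\equiv U\}$$

is nonempty. It is also compact and translation invariant.

Let $U'$ be the minimum of $z_i(0)$ over $\mathcal X'$ and over $i$. The minimum principle shows that a minimizer has $z_r=U'$ on a half-line, so $U'=U$. Every element of $\mathcal X'$ therefore has $z_i\equiv U$ for all $i$. The equations then give $\eta_i\equiv0$ and $\zeta_i\equiv U$. Hence $\mathcal D\equiv0$, which contradicts the definition of $\mathcal X$.

**Step 4: perturbations.** On $[t,t+R]$, split a solution into the unperturbed solution with the same initial data and the response to $d$ from zero data. Step 3 and Gronwall's inequality give

$$\mathcal D(t+R)\le\tfrac12\mathcal D(t)+C_2\sup_{[t,t+R]}|d|,$$

with $C_2$ independent of $t$ and of the delays. Since $\mathcal D$ is locally bounded, it is bounded. Taking upper limits proves the theorem with $C_0=2C_2$. ∎

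## Appendix B. Proof of Proposition 2

Let $B$ be a bound for $|v_d|$ and $L$ a Lipschitz constant.

**Step 1: the pointer finds good analogues.** The functions $\sigma\mapsto e^{-\sigma}v_d(kT-\sigma)$ on $[0,\infty)$ are uniformly bounded, equicontinuous and uniformly small at infinity. The nonnegative integers are thus totally bounded for $D$.

Given $\varepsilon>0$, choose a finite $\varepsilon$-net of the set $\{l:l\ge1/\varepsilon\}$ consisting of elements of that set. For large $k$, we have $k\ge1/\varepsilon$, and the net lies in $\{0,\dots,q(k)\}$. The minimum in (8) is then at most $2\varepsilon$. It follows that

$$D(k,\pi(k))\to0\qquad\text{and}\qquad\pi(k)\to\infty.$$

We deduce that, for every $H'\ge0$,

$$\limsup_{k\to\infty}\max_{0\le\sigma\le H'}\big|v_d(\pi(k)T+\sigma)-v_d(kT+\sigma)\big|\le\Delta_{v_d}(H').$$

Indeed, take a sequence of steps realizing the upper limit. Pass to a subsequence along which $v_d(kT+\cdot)\to x$ and $v_d(\pi(k)T+\cdot)\to y$ locally uniformly. Both limits lie in $\Omega(v_d)$, because $\pi(k)\to\infty$. They agree on $(-\infty,0]$, because $D(k,\pi(k))\to0$. The bound now follows from (2).

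**Step 2: records and editions arrive.** Put $K_1=\lceil h^*/T\rceil+1$, and let $k>K_1$. By (6) at time $(k-1)T$, each agent has by step $k$ received, from each of its in-neighbors, a packet stamped in $[k-K_1,k-1]$. Let $\ell\le n-1$ be the distance from $\mathcal L$ to agent $i$. Induction on $\ell$ gives $\kappa_i(k)\ge k-\ell K_1$ for $k>\ell K_1$. Hence

$$k-K\le\kappa_i(k)\le k,\qquad k>K. \tag{19}$$

Consider a sample of an edition $q>K$, allotted to the steps $a,\dots,a+q-1$. By (19), the record held at step $a+K$ has its index in $[a,a+K]$, so it contains this sample. Every agent has therefore stored the whole edition by the last step allotted to it. In particular, for large $k$, the edition used in (9) is complete.

**Step 3: error and regularity.** We have $\chi'(0)=\chi'(1)=0$ and $0\le\chi'\le3/2$ on $[0,1]$. Thus the functions $V_{i,q}$ and $\bar v_i$ are of class $\mathcal C^1$ and are bounded by $B$. For a complete edition,

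$$|\dot V_{i,q}|\le\tfrac32L,\qquad\text{and}\qquad |V_{i,q}-v_d|\le LT/q\ \text{ on }[0,2qT].$$

It follows from (10) that $|\dot{\bar v}_i|\le\frac32L+3B/T$ for large $t$. By continuity, $\dot{\bar v}_i$ is bounded on $[0,\infty)$.

The forecast $f_{i,k}$ is used only on $[kT,(k+2)T]$. Let $k$ be large, let $\kappa=\kappa_i(k)$, and put $\sigma=t-\kappa T$ for $t$ in this interval. By (19), $0\le\sigma\le H$. Moreover, $\pi(\kappa)T+\sigma\le2q(\kappa)T$, because $\pi(\kappa)\le q(\kappa)$ and $q(\kappa)\to\infty$. Therefore

$$|f_{i,k}(t)-v_d(t)|\le\frac{LT}{q(\kappa)}+\big|v_d(\pi(\kappa)T+\sigma)-v_d(\kappa T+\sigma)\big|.$$

By Step 1, the upper limit of the right-hand side is at most $\Delta_{v_d}(H)$. Since $\bar v_i(t)$ is a convex combination of two such forecasts, the proposition follows. ∎
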